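# Learning from Strategically Selected Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holds $n$ samples from a distribution and shows $m$ of them to a learner. The agent cannot fabricate samples, but he chooses which ones to show. Zhang, Cheng, and Conitzer (2019) introduced this model for deciding between known "good" and "bad" distributions. We ask how many samples must be shown when the distribution is *unknown* and has to be learned.

We prove that a learner who announces the right acceptance rule needs *polynomially fewer* selected samples than random ones. This holds even if the agent is adversarial, is computationally unbounded, and sees all of the learner's randomness. Learning a distribution on $k$ points to accuracy $\epsilon$ with confidence $1-\delta$ takes $\Theta((k+\log(1/\delta))/\epsilon)$ selected samples. Estimating the probabilities of all halfspaces in $\mathbb R^d$ takes $\tilde\Theta(\epsilon^{-2d/(d+1)})$. Up to logarithmic factors, this is the size of the best representative subsample that a *benevolent* agent could pick. Finally, every class of VC dimension $v$ can be estimated and agnostically learned from $\tilde O(v\,\epsilon^{-2+1/v})$ selected samples, whereas random sampling needs $\Omega(\epsilon^{-2})$. In each case, the agent's dataset only has to be as large, up to a constant factor, as it would be if the learner saw all of it.

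## 1 Introduction

Statistical guarantees usually assume that the learner sees a random sample. Often, however, the data are held by someone with a stake in the conclusion, and the learner can authenticate only a few records. A lender under audit hands over a handful of loan files. A vendor displays a few test cases from a large evaluation. Every record shown may be genuine while the overall picture is false.

Zhang et al. (2019a) formalized this situation as *strategic sample selection*. An agent draws $n$ samples and reports $m$ of them, and the learner commits in advance to how she will treat each report. Their learner knows which distributions are good and which are bad, and makes a single accept-or-reject decision. This leaves open the basic questions of learning theory in their model: *how many selected samples does it take to learn an unknown distribution, or to estimate the errors of all classifiers in a class?*

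One might expect that the best the learner can do is to undo the selection and recover the usual $\epsilon^{-2}$ rate. But selection is also a resource. For example, every dataset in $\mathbb R^d$, $d\ge2$, has a subsample of size $O(\epsilon^{-2d/(d+1)})$ that represents all halfspaces to within $\epsilon$ (Matoušek, 1995). The difficulty is that only the agent can find such a subsample, and the learner has nothing to compare it with. We show that she can nevertheless obtain this rate, up to logarithmic factors, without trusting him.

**Summary of contributions:**

- We construct a certificate for the frequency of a set that uses $t$ records. The largest frequency that the agent can certify has relative error about $1/t$ and is, after a known rescaling, *unbiased* (Lemma 3.1). Errors therefore cancel when many certificates are added.
- We show that learning a distribution on $k$ points takes $\Theta((k+\log(1/\delta))/\epsilon)$ selected samples (Theorems 4.2 and 4.4).
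- Our main result is that $\tilde O(\epsilon^{-2d/(d+1)})$ selected samples suffice for every class with dual shatter exponent $d>1$, and that $\Omega(\epsilon^{-2d/(d+1)})$ are necessary for halfspaces in $\mathbb R^d$ (Theorems 4.2 and 4.8). This determines the exponent for every class of bounded-complexity semialgebraic sets in $\mathbb R^d$, $d\ge 2$, that contains the halfspaces.
- We give a policy that uses $\tilde O(v\,\epsilon^{-2+1/v})$ samples for every class of VC dimension $v$ (Theorem 4.10). Together with our lower bound, this shows that the worst-case exponent is $2-\Theta(1/v)$.
- We derive the same upper bounds for agnostic learning (Corollary 4.12).

**Related Work.** Our model follows Zhang et al. (2019a); see Zhang et al. (2019b) for a variant in which samples can be transformed. In economics, Di Tillio et al. (2021) study when an evaluator gains from seeing the largest observations of a sample. These works do not give distribution-free learning rates.

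Closest to our techniques is the work of Chaidos et al. (2024) on approximate lower bound arguments, which descend from the set lower bound protocol of Goldwasser and Sipser (1986). Their Telescope construction certifies a lower bound on the size of *one* set, within a factor $1+\epsilon$, by revealing $\tilde O(1/\epsilon)$ elements. Our certificate is a continuous version of Telescope, read as an estimator in the manner of min-hash counting (Cohen, 1997). On a finite domain, separate Telescope proofs would give our upper bound up to a logarithmic factor, so what is new there is the exact rate and the lower bound. For halfspaces, we must add polynomially many certificates, and our rate depends on their errors cancelling.

Interactive proofs for learning and distribution testing also involve an untrusted party (Chiesa and Gur, 2018; Goldwasser et al., 2021; Gur et al., 2024). There, the verifier has her own access to the data. In distribution-free PAC verification she still needs $\Omega(\sqrt v/\epsilon^2)$ random samples (Mutreja and Shafer, 2023). Our learner has no data of her own, keeps no secrets, and receives a single message.

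Benevolent selection is the subject of discrepancy theory (Alexander, 1990; Matoušek, 1995, 1999). We borrow paths with few crossings from Chazelle and Welzl (1989) and packing bounds from Haussler (1995). Adding independently perturbed counts over a decomposition of a range is an idea from private range counting (Muthukrishnan and Nikolov, 2012).

## 2 Model

There is a *learner*, an *agent*, and an unknown distribution $P$ on a domain $\mathcal X$. A *record* consists of an identifier (a finite string) and a point of $\mathcal X$. The agent's dataset $D$ has $n$ records with distinct identifiers, and their points are drawn i.i.d. from $P$. The learner knows $n$, but need not know which identifiers are in use.

For $A\subseteq\mathcal X$, we write $D(A)$ for the fraction of records whose point lies in $A$. We use the same notation for any sequence of records. Throughout, $\epsilon,\delta\le 1/3$, and $\mathcal H$ is a class of subsets of $\mathcal X$ with VC dimension $v\geq1$ that satisfies the usual measurability conditions. The notation $\tilde O$ hides powers of $\log(v/(\epsilon\delta))$.

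**Definition 2.1 (The Selection Game).** The game has three steps.

1. The learner draws a random *seed*, independently of $D$. She publishes it together with a rule that maps each report to an output or to "reject". The seed distribution and the rule form her *policy*.
2. The agent submits a *report*: a list of at most $m$ records of $D$, possibly with repetitions, and a finite string of unverified comments.
3. The learner applies the rule.

The policy *succeeds* on a dataset and seed if some report is accepted and *every* accepted report yields a correct output. It *solves* a task with $m$ disclosures if, for every $P$ and every choice of identifiers, it succeeds with probability at least $1-\delta$.

Thus the only assumption on the agent's preferences is that he wants to avoid rejection.

**The Learner's Tasks.** In *estimating $\mathcal H$*, a correct output is a function $Q$ with $|Q(S)-P(S)|\le\epsilon$ for all $S\in\mathcal H$. In *distribution learning*, it is a distribution within total variation distance $\epsilon$ of $P$. In *agnostic learning*, points carry binary labels, and a correct output is a classifier whose error is within $\epsilon$ of the best in $\mathcal H$.

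Our policies work for every fixed dataset. We say that a policy *certifies $\mathcal H$* if, for every $D$, with probability at least $1-\delta$ over the seed, it succeeds in estimating all frequencies $D(S)$ to within $\epsilon$. By uniform convergence, certifying with parameters $(\epsilon/2,\delta/2)$ solves the estimation task whenever
$$n\ \ge\ C\,(v+\log(1/\delta))/\epsilon^2,\tag{1}$$
where $C$ is an absolute constant. We assume (1) in all statistical upper bounds. A dataset of this order is needed even when the learner sees all of it. Our lower bounds hold for every $n$.

**Remark 2.2.** Comments and ordering only save computation, since a learner who receives an unordered set of records can try all lists and comments herself. Identifiers, such as timestamps, do matter. Without them, for fixed $m$ and large $n$, coins of bias $1/3$ and $2/3$ permit the same reports with high probability.

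**Contrasting with Random Sampling.** The following example, which is the idea of Goldwasser and Sipser (1986), shows why selection can help.

**Example 2.3 (One Frequency).** Suppose that $D(A)=p$, and that the seed marks each $t$-tuple of identifiers with probability $(p_0n)^{-t}$. The learner asks for a marked tuple of records in $A$. The expected number of such tuples is $(p/p_0)^t$, which changes by a constant factor when $p$ moves from $p_0$ to $p_0(1+1/t)$. In contrast, $t$ random samples detect only changes of order $1/\sqrt t$.

Repeating this test for every set in an $\epsilon$-cover of $\mathcal H$ gains nothing even for thresholds, since it takes $1/\epsilon$ tests of $1/\epsilon$ records each.

## 3 The Agent's Certification Problem

In this section we fix $D$ and study what the agent can prove about it. Subsection 3.1 gives our certificate for a single frequency. Subsection 3.2 uses it to obtain a random sample from the agent.

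### 3.1 A Scale-Invariant Certificate for One Frequency

A *forest of depth $t$* is the following part of the seed. It has $t$ roots. For every node $u$ of depth less than $t$ and every identifier $i$, there is an independent rate-one Poisson process on $(0,\infty)$. Each arrival creates a child of $u$. The edge to that child has *label* $i$, and its *weight* is the arrival time.

A *chain* is a path of $t$ edges going down from a root. Its *weight* $w$ is its largest edge weight, and its *value* is $1/(nw)$. The chain is *in $A$* if all its labels identify records of $D$ whose points lie in $A$. The agent presents such a chain by disclosing these $t$ records and naming the path in his comments.

**Lemma 3.1.** *If $D(A)>0$, then the largest value of a chain in $A$ is $D(A)\,e^{G/t}$, where the distribution of $G$ depends only on $t$. For all $s\ge0$,*
$$\Pr[G\ge s]\le 2e^{-s/2},\qquad \Pr[G<-s]\le e^{-s}.$$

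*Proof of Lemma 3.1.* Let $N=nD(A)$, and keep only the edges labeled by records in $A$. The edge weights below each node then form a Poisson process of rate $N$. After multiplying all weights by $N$, the law of the weighted forest depends only on $t$. Only finitely many chains lie below any given weight, so a best chain exists. This proves the first claim.

The edges of weight at most $\lambda/N$ generate $t$ independent branching processes with Poisson($\lambda$) offspring. Let $p_\ell$ be the probability that a given one reaches depth $\ell$. Then $p_0=1$ and $p_{\ell+1}=1-e^{-\lambda p_\ell}$. For $x>0$ we have
$$\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+1,$$
so induction gives
$$\frac12\sum_{i=0}^t\lambda^{-i}\ \le\ \frac1{p_t}\ \le\ \sum_{i=0}^t\lambda^{-i}.$$

The event $G\ge s$ says that some process reaches depth $t$ when $\lambda=e^{-s/t}$. By the AM–GM inequality, the sum is then at least $(t+1)e^{s/2}$. Hence $\Pr[G\ge s]\le tp_t\le2e^{-s/2}$.

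For $s>0$, the event $G<-s$ says that no process reaches depth $t$ when $\lambda=e^{s/t}$. The sum is now at most $1/(1-\lambda^{-1})$, so $1-p_t\le\lambda^{-1}$. Hence $\Pr[G<-s]=(1-p_t)^t\le e^{-s}$. ∎

Because the law of $G$ does not depend on $D(A)$, the learner can remove the bias of the best value without knowing $D(A)$.

**Remark 3.2.** Given access to the seed, the agent can find a best chain efficiently by exploring nodes in increasing order of the largest weight on their path. With probability at least $1-\beta$, he stays within the branching processes with $\lambda^t=1/\beta$, whose expected total size is at most $t(t+1)/\beta$.

### 3.2 Forcing a Random Sample

A *pilot policy* has one extra resource. Before the report, both parties see a *pilot*: a sequence of $\tau$ records drawn independently and uniformly from $D$, independently of the seed. The next lemma removes this resource.

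**Lemma 3.3.** *Suppose that on every dataset, a pilot policy with pilot length $\tau$ and $m$ disclosures fails with probability at most $\delta^2/(4\tau)$. Then an ordinary policy with $m+\tau$ disclosures fails with probability at most $\delta$ on every dataset.*

*Proof of Lemma 3.3.* Add an independent forest of depth $\tau$ to the seed, and let $s=\ln(2/\delta)$. Require the agent to present a chain of weight at most $e^{s/\tau}/n$, and run the pilot policy with the records of that chain as the pilot. By Lemma 3.1 with $A=\mathcal X$, such a chain exists with probability at least $1-\delta/2$.

For a fixed sequence $z\in D^\tau$, the expected number of admissible chains labeled by $z$ is $\tau(e^{s/\tau}/n)^\tau=(2\tau/\delta)n^{-\tau}$. By independence, the probability that the agent can present some $z$ on which the pilot policy fails is at most
$$\frac{2\tau}{\delta}\sum_{z\in D^\tau}n^{-\tau}\Pr[\text{the policy fails with pilot }z]\le\frac\delta2.\qquad∎$$

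## 4 The Learner's Estimation Problem

We now turn to the number of disclosures that the learner needs. We begin with lower bounds, and then give policies for finite domains, geometric classes, and arbitrary VC classes. The proofs of three combinatorial and geometric lemmas are in Appendix A.

### 4.1 Lower Bounds for Arbitrary Policies

Discrepancy lower bounds do not apply directly, because the output need not be the empirical distribution of the report, and the comments may be arbitrarily long. We instead couple many datasets and count how many of them can share a report.

Fix $2q$ distinct points $a_{i,b}$, where $i\in[q]$ and $b\in\{0,1\}$, and fix $\eta\in(0,1]$. For $z\in\{0,1\}^q$, a draw from $P_z$ first picks $i$ uniformly. With probability $\eta$ it returns $a_{i,z_i}$. Otherwise it returns $a_{i,b}$ for a fair bit $b$.

**Lemma 4.1.** *Consider a task in which no output is correct for both $P_z$ and $P_{z'}$ when $z$ and $z'$ differ in more than $q/10$ coordinates. Every policy that solves the task with $m$ disclosures satisfies:*

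1. *$m>q/(120\eta)$, if $q\ge9$;*
2. *$m\ge\frac1{3\eta}\ln\frac{1-\delta}{\delta}$, if $\eta\le1/2$.*

*In particular, $m=\Omega((q+\log(1/\delta))/\eta)$ when $\eta\le1/2$.*

*Proof of Lemma 4.1.* Use the identifiers $1,\dots,n$. For each identifier, independently draw a uniform index $i\in[q]$, a fair bit $b$, and a flag that is raised with probability $\eta$. In the dataset $D_z$, this record has point $a_{i,z_i}$ if it is flagged, and $a_{i,b}$ otherwise. Use one seed for all $z$. Call $z$ *good* if the policy succeeds on $D_z$, with correctness judged for $P_z$. Each $z$ is good with probability at least $1-\delta$.

Let $T_z$ be the first accepted report from $D_z$ in a fixed enumeration of all reports, or the empty report if there is none. Let $U_z\subseteq[q]$ be the set of indices of the flagged records in $T_z$. If $z'$ agrees with $z$ on $U_z$, then $T_z$ is also a report from $D_{z'}$. Consequently:

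$(*)$ If $z$ and $z'$ are good and agree on $U_z$, then they differ in at most $q/10$ coordinates.

The seed and $D_z$ determine $T_z$ and whether $z$ is good. Conditioned on them, the flags are independent, and each is raised with probability at most $2\eta/(1+\eta)$.

For part 1, suppose that $m\le q/(120\eta)$. Then $\mathbb E|U_z|\le2\eta m\le q/60$, so $|U_z|\le q/20$ with probability at least $2/3$. Hence, for some outcome of all the randomness, at least $2^q/3$ vectors $z$ are good and have $|U_z|\le q/20$. Group these vectors by the pair $(U_z,z|_{U_z})$, and let $\mathsf H$ denote binary entropy. There are at most $2^{(\mathsf H(1/20)+1/20)q}$ groups. By $(*)$, each has at most $2^{\mathsf H(1/10)q}$ members. Therefore $2^q/3\le2^{0.81q}$, which is false for $q\ge9$.

For part 2, let $z$ be all zeros and let $z'$ be all ones. If $z$ is good and $U_z=\emptyset$, then $z'$ is not good, by $(*)$. So
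$$\delta\ge(1-\delta)\Big(\frac{1-\eta}{1+\eta}\Big)^m\ge(1-\delta)e^{-3\eta m}.\qquad∎$$

An *upper halfspace* in $\mathbb R^d$ is a set of the form $\{x:x_d\ge b+\sum_{i<d}w_ix_i\}$. The upper halfspaces have VC dimension $d$.

**Theorem 4.2 (Lower Bounds).** *The following hold for every $n$.*

1. *For $k\geq2$ and $\epsilon\le1/40$, distribution learning on $k$ points requires $\Omega((k+\log(1/\delta))/\epsilon)$ disclosures.*
2. *For $\epsilon\le1/40$, agnostic learning of any class of VC dimension $v$ requires $\Omega((v+\log(1/\delta))/\epsilon)$ disclosures.*
3. *For fixed $d\geq1$ and sufficiently small $\epsilon$, estimating the upper halfspaces in $\mathbb R^d$ requires $\Omega(\epsilon^{-2d/(d+1)})$ disclosures.*

The third part uses the following form of the inequality of Alexander (1990).

**Lemma 4.3.** *For each $d$ there is $c_d>0$ with the following property. For every signed measure $\nu$ of total mass zero on the grid $\{1/g,2/g,\dots,1\}^d$, some upper halfspace $S$ satisfies $\nu(S)^2\ge (c_d/g)\sum_x\nu(x)^2$.*

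*Proof of Theorem 4.2.* We apply Lemma 4.1 three times. Write $|z-z'|$ for Hamming distance.

For part 1, take $q=\lfloor k/2\rfloor$ and $\eta=20\epsilon$. The total variation distance between $P_z$ and $P_{z'}$ is $\eta|z-z'|/q$, which exceeds $2\epsilon$ when $|z-z'|>q/10$.

For part 2, take $q=v$ and $\eta=20\epsilon$. Let $a_{i,b}$ be the $i$th point of a shattered set, with label $b$. A classifier whose predictions on the shattered set are $y$ has excess error $\eta|y-z|/q$ under $P_z$. If it is correct for both $z$ and $z'$, then $|z-z'|\le q/10$.

For part 3, take $\eta=1$ and an even $g$, and split the grid arbitrarily into $q=g^d/2$ pairs. If $|z-z'|>q/10$, then $\nu=P_z-P_{z'}$ has $\sum_x\nu(x)^2>1/(5q)$. By Lemma 4.3, $|\nu(S)|=\Omega(g^{-(d+1)/2})$ for some upper halfspace $S$. This exceeds $2\epsilon$ for a suitable $g=\Theta(\epsilon^{-2/(d+1)})$. Hence $m>q/120=\Omega(\epsilon^{-2d/(d+1)})$. ∎

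### 4.2 An Optimal Policy for Finite Domains

On a finite domain, the learner can make the empirical distribution of the report itself accurate.

**Theorem 4.4.** *Distribution learning on $k$ points can be solved with $O((k+\log(1/\delta))/\epsilon)$ disclosures.*

*Proof of Theorem 4.4.* It suffices to learn the empirical distribution of a fixed $D$. Let
$$\Delta=8(k\ln9+\ln(1/\delta)),\qquad M=\lceil2\Delta/\epsilon\rceil,\qquad \mu_j=M\cdot D(\{j\}).$$
For each point $j$ and each integer $c\ge1$, the seed contains an independent forest of depth $c$. The agent claims a count $c_j$ for each $j$. Claiming zero is free. To claim $c\geq1$, he must present a chain in $\{j\}$ of value at least $c/M$ from the corresponding forest. The learner accepts if $T=\sum_jc_j$ satisfies $|T-M|\le\Delta$, and she outputs $(c_j/T)_j$. This uses at most $M+\Delta$ disclosures.

Let $c_j^*$ be the largest count that can be claimed for $j$. We first show that for all $s\ge0$,
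$$\Pr[|c_j^*-\mu_j|>s]\le8e^{-s/4}.\tag{2}$$
Drop the index $j$. If $\mu=0$, then $c^*=0$. Otherwise, by Lemma 3.1, a count $c\geq1$ can be claimed exactly when its forest has $G\ge c\ln(c/\mu)$.

- **Upper tail.** For $c>\mu$ we have $c\ln(c/\mu)\ge c-\mu$. Hence $\Pr[c^*>\mu+s]\le\sum_{c>\mu+s}2e^{-(c-\mu)/2}\le6e^{-s/2}$.
- **Lower tail.** We claim that $\Pr[c^*<\mu-s]\le2e^{-s/4}$. This is trivial unless $2\le s<\mu$. In that case, take $c=\lceil\mu-s/2\rceil\in[\mu/2,\mu]$. Then $c\ln(\mu/c)\ge(c/\mu)(\mu-c)\ge s/4-1/2$. So $c$ can be claimed except with probability at most $e^{1/2-s/4}$.

This proves (2), which implies $\mathbb E\,e^{|c_j^*-\mu_j|/8}\le9$. By independence and Markov's inequality, $\sum_j|c_j^*-\mu_j|\le\Delta$ with probability at least $1-9^ke^{-\Delta/8}=1-\delta$.

On this event, the claims $c_j^*$ are accepted. Moreover, any accepted claims have $c_j\le c_j^*$, so
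$$\sum_j|c_j-\mu_j|=2\sum_j(c_j-\mu_j)_+-(T-M)\le3\Delta.$$
Normalizing by $T$ instead of $M$ adds at most $\Delta/M$ to the $\ell_1$ error. The total variation error is therefore at most $2\Delta/M\le\epsilon$. ∎

### 4.3 From Decompositions to Policies

For larger classes, the learner expresses each frequency as a sum of frequencies of shared pieces, plus a correction computed from a pilot. Let $\mathcal H^\pm$ consist of the sets in $\mathcal H$ and their complements.

**Definition 4.5 (Plan).** A *$(J,K,\kappa)$-plan* consists of a list of at most $J$ sets $A_j\subseteq\mathcal X$ and, for each $S\in\mathcal H^\pm$, an index set $F_S$ and a real number $r_S$. There are at most $K$ distinct index sets, and each has size at most $\kappa$. The plan is *valid with mass $W$* if $\sum_jD(A_j)\le W$ and
$$\Big|r_S+\sum_{j\in F_S}D(A_j)-D(S)\Big|\le\frac\epsilon8\qquad\text{for all }S\in\mathcal H^\pm.$$

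Fix an integer $L\ge1$. Let $\tilde G$ be the variable $G$ of Lemma 3.1 clipped to $[-L,L]$, and let $c(t)=\mathbb E\,e^{\tilde G/t}$. This number does not depend on the data.

> **Algorithm 1: Executing a Plan**
>
> **Input:** a $(J,K,\kappa)$-plan, a mass bound $W$, and $M=\lceil16L^{3/2}\sqrt\kappa/\epsilon\rceil$ fresh pilot records.
>
> 1. Let $X_j$ be the number of these records in $A_j$, and set $t_j=2X_j+2L$. If $\sum_jt_j>3MW+6JL$, reject every report.
> 2. For each $j$, ask for a chain in $A_j$ from an independent forest of depth $t_j$. Let $y_j$ be its value divided by $c(t_j)$, or zero if no chain is presented.
> 3. Set $Q(S)=r_S+\sum_{j\in F_S}y_j$ for every $S\in\mathcal H^\pm$.
>
> **Output:** $Q$ if $Q(S)+Q(S^c)\ge1-\epsilon/2$ for all $S\in\mathcal H$, and "reject" otherwise.

The agent can lower any $y_j$, but he cannot raise it above the level of his best chain. The final test limits how much he can lower. This is why the cost grows with $\sqrt\kappa$ and not with $\kappa$.

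**Lemma 4.6.** *Algorithm 1 uses at most $3MW+6JL$ disclosures. If its plan is valid with mass $W$, then it succeeds in estimating all $D(S)$, $S\in\mathcal H$, to within $\epsilon$, except with probability at most $5(J+K)e^{-L/2}$.*

*Proof of Lemma 4.6.* Step 1 enforces the bound on disclosures. By Chernoff bounds, except with probability $2Je^{-L}$, every $j$ satisfies
$$M\cdot D(A_j)\le t_j\le3M\cdot D(A_j)+6L.$$
Condition on such a pilot. Then Step 1 does not reject.

Let $y_j^*$ be the largest attainable $y_j$. It is zero if $D(A_j)=0$. Otherwise, Lemma 3.1 gives $y_j^*=D(A_j)e^{G_j/t_j}/c(t_j)$, where the $G_j$ are independent. Define $\tilde y_j$ in the same way with $G_j$ clipped. Except with probability $3Je^{-L/2}$, we have $\tilde y_j=y_j^*$ for all $j$.

By the definition of $c(t_j)$, the mean of $\tilde y_j$ is exactly $D(A_j)$. Since $L/t_j\le1/2$, its range is an interval of length at most
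$$D(A_j)\cdot e^{1/2}\cdot2\sinh(L/t_j)\le\frac{4L\,D(A_j)}{t_j}\le\frac{4L}M.$$
By Hoeffding's inequality, except with probability $2Ke^{-L/2}$, every index set $F_S$ satisfies
$$\Big|\sum_{j\in F_S}\big(\tilde y_j-D(A_j)\big)\Big|\le\frac{2L^{3/2}\sqrt\kappa}{M}\le\frac\epsilon8.$$

Suppose that all these events hold. The report consisting of the best chains has $|Q(S)-D(S)|\le\epsilon/4$ on $\mathcal H^\pm$, so it is accepted. Every report has $y_j\le y_j^*$, and hence $Q(S)\le D(S)+\epsilon/4$ on $\mathcal H^\pm$. An accepted report also has
$$Q(S)\ge1-\epsilon/2-Q(S^c)\ge D(S)-3\epsilon/4.\qquad∎$$

To build plans, we use the fact that random sampling is more accurate on small sets.

**Lemma 4.7.** *Let $\epsilon\le a\le4$ and $L=\tilde O(1)$. There is $\tau=\tilde O(va/\epsilon^2)$ such that the following holds for every class $\mathcal C$ with at most $(2\tau+1)^{2v}$ traces on any $2\tau$ points. With probability at least $1-e^{-L}$, a pilot $Z$ of length $\tau$ satisfies, for all $B\in\mathcal C$:*

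1. *$D(B)\le2Z(B)+\epsilon$;*
2. *if $Z(B)\le a$, then $|Z(B)-D(B)|\le\epsilon/32$.*

*Proof of Lemma 4.7.* Let $\gamma=(2v\ln(2\tau+1)+L)/\tau$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1) give an absolute constant $c_0$ such that, with probability at least $1-e^{-L}$,
$$|Z(B)-D(B)|\le c_0\big(\sqrt{Z(B)\gamma}+\gamma\big)\qquad\text{for all }B\in\mathcal C.$$
Choose $\tau$ so that $\gamma$ is at most a small constant times $\epsilon^2/a$, and note that $\epsilon^2/a\le\epsilon$. Part 2 is immediate. Part 1 follows from $c_0\sqrt{Z(B)\gamma}\le Z(B)+c_0^2\gamma/4$. ∎

By Sauer's lemma, Lemma 4.7 applies to the class of differences $\{S\setminus T:S,T\in\mathcal H\}$.

### 4.4 A Near-Optimal Policy for Geometric Classes

We say that $\mathcal H$ has *dual shatter exponent $d$* if any $k$ of its sets induce $O(k^d)$ distinct membership patterns on $\mathcal X$. Examples in $\mathbb R^d$ include halfspaces, balls, and sets defined by a bounded number of polynomial inequalities of bounded degree. Every such class has finite VC dimension (Matoušek, 1999, Chapter 5). In this subsection, constants may depend on $\mathcal H$.

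**Theorem 4.8 (Main Theorem).** *If $\mathcal H$ has dual shatter exponent $d>1$, then it can be certified, and hence estimated, with $\tilde O(\epsilon^{-2d/(d+1)})$ disclosures.*

For a finite nonempty $\mathcal G\subseteq\mathcal H$, let $\rho_{\mathcal G}(x,y)$ be the fraction of sets in $\mathcal G$ that contain exactly one of $x$ and $y$.

**Lemma 4.9.** *For every such $\mathcal G$ and every $\alpha\in(0,1)$, there are points $x_1,\dots,x_r$ and a partition of $\mathcal X$ into cells $C_1,\dots,C_r$ such that*
$$r=O(\alpha^{-d}),\qquad\rho_{\mathcal G}(x,x_i)\le\alpha\ \text{ for all }x\in C_i,\qquad\sum_{i<r}\rho_{\mathcal G}(x_i,x_{i+1})\le\Lambda,$$
*where $\Lambda=O(\alpha^{1-d})$ does not depend on $\mathcal G$.*

*Proof of Theorem 4.8.* Let $\alpha=\epsilon^{2/(d+1)}$, so that $\alpha\ge\epsilon$. Let $L=\lceil C'\ln(1/(\epsilon\delta))\rceil$ for a large constant $C'$. Take $\tau=\tilde O(\alpha/\epsilon^2)$ from Lemma 4.7 with $a=4\alpha$. We use independent pilot blocks $Z_0,\dots,Z_R$ of length $\tau$, where $R=\lfloor v\log_2(\tau+1)\rfloor+1$.

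**Step 1. Reduce to finitely many sets.** Let $\mathcal G_1$ contain one representative for each trace of $\mathcal H$ on $Z_0$, so that $|\mathcal G_1|\le(\tau+1)^v$. Apply Lemma 4.7 to the class of differences. Except with probability $e^{-L}$, the frequency of each $S\in\mathcal H$ is within $\epsilon/32$ of that of its representative.

**Step 2. Decompose half of the remaining sets.** In round $\ell=1,\dots,R$, if $\mathcal G_\ell$ is nonempty, apply Lemma 4.9 to it. For $S\in\mathcal G_\ell$, define
$$\hat S=\bigcup_{i:\,x_i\in S}C_i,$$
and let $b(S)$ be the number of consecutive pairs $x_i,x_{i+1}$ that $S$ separates. The average of $b(S)$ over $\mathcal G_\ell$ is at most $\Lambda$, and the average of $Z_\ell(S\triangle\hat S)$ is at most $\alpha$. By Markov's inequality, at least half of the sets satisfy both
$$b(S)\le4\Lambda\qquad\text{and}\qquad Z_\ell(S\triangle\hat S)\le4\alpha.$$
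Call these sets *settled*, and let $\mathcal G_{\ell+1}$ consist of the others. After $R$ rounds, every representative is settled.

In each round, add to the plan the union of the cells in each dyadic interval of indices. This adds $O(r)$ sets. Their total mass is $O(\log(2r))$, because each dyadic level partitions $\mathcal X$.

If $S$ is settled in round $\ell$, then $\hat S$ and its complement each consist of at most $4\Lambda+1$ runs of consecutive cells. So each is a disjoint union of $O((\Lambda+1)\log(2r))$ of the added sets. These two decompositions define $F_S$ and $F_{S^c}$. Set
$$r_S=Z_\ell(S)-Z_\ell(\hat S),\qquad r_{S^c}=-r_S.$$
Every other set of $\mathcal H$ inherits these data from its representative, and its complement does likewise. If a set receives two decompositions, keep either one.

**Step 3. Check validity.** The sets $S\setminus\hat S$ and $\hat S\setminus S$, for $S\in\mathcal G_\ell$, are determined before $Z_\ell$ is drawn. There are at most $2(\tau+1)^v\le(2\tau+1)^{2v}$ of them. By Lemma 4.7, except with probability $e^{-L}$, every $S$ settled in round $\ell$ satisfies
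$$|r_S+D(\hat S)-D(S)|\le\epsilon/16.$$
The same bound follows for the complements. Adding the error of Step 1, we conclude that the plan is valid except with probability $(R+1)e^{-L}$. Its parameters are
$$J=\tilde O(\alpha^{-d}),\qquad K\le2(\tau+1)^v,\qquad\kappa=\tilde O(\alpha^{1-d}),\qquad W=\tilde O(1).$$

**Step 4. Execute the plan.** Run Algorithm 1. The total pilot length is $\tau'=(R+1)\tau+M$. All of $R$, $J$, $K$, and $\tau'$ are bounded by a polynomial in $L$ and $1/\epsilon$. So, by Lemma 4.6, the failure probability is at most $\delta^2/(4\tau')$ when $C'$ is large enough. Lemma 3.3 now gives an ordinary policy whose number of disclosures is
$$\tau'+3MW+6JL=\tilde O\Big(\frac{\alpha}{\epsilon^2}+\frac{\alpha^{(1-d)/2}}{\epsilon}+\alpha^{-d}\Big).$$
By our choice of $\alpha$, each of the three terms equals $\epsilon^{-2d/(d+1)}$. ∎

For halfspaces, the learner can even obtain a representative subsample of optimal size. She asks the agent to append $O(\epsilon^{-2d/(d+1)})$ records whose halfspace frequencies are within $2\epsilon$ of $Q$. Such records exist by Matoušek (1995), and any accepted choice represents $D$ to within $3\epsilon$.

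### 4.5 A Subquadratic Policy for Arbitrary VC Classes

The dual shatter exponent can be exponential in the VC dimension. We now give a bound in terms of the VC dimension alone, with absolute constants.

**Theorem 4.10.** *Every class of VC dimension $v$ can be certified, and hence estimated, with $\tilde O(v\,\epsilon^{-2+1/v})$ disclosures.*

The proof uses chaining, which both adds and subtracts small sets. Our certificates give only lower bounds, so subtracting a small set requires certifying its large complement. The next lemma shows that these complements can share most of their cost.

**Lemma 4.11.** *Given sets $B_1,\dots,B_N$, there is a list of at most $4N$ sets such that each $B_i^c$ is a disjoint union of at most $1+\lceil\log_2N\rceil$ of them. For every $D$, the total mass of the list is at most $1+\lceil\log_2N\rceil\sum_iD(B_i)$.*

*Proof of Theorem 4.10.* Let $h$ be the largest nonnegative integer with $(30\cdot2^h)^v\le1/\epsilon$, or zero if there is none. Then $\alpha=2^{-h}$ satisfies $\epsilon\le\alpha\le60\epsilon^{1/v}$. Let $L=\lceil C'\ln(v/(\epsilon\delta))\rceil$ for a large absolute constant $C'$.

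Take a pilot $Z$ of length $\tau=\tilde O(v\alpha/\epsilon^2)$ from Lemma 4.7 with $a=\alpha$. Assume that the conclusions of that lemma hold for the class of differences. This fails with probability at most $e^{-L}$.

**Step 1. Build the chains of approximations.** For $0\le\ell\le h$, let $\mathcal H_\ell\subseteq\mathcal H$ be a maximal family whose pairwise distances $Z(S\triangle T)$ exceed $2^{-\ell}$. The family $\mathcal H_0$ consists of a single set $S_0$. The packing bound of Haussler (1995) states that
$$|\mathcal H_\ell|\le e(v+1)(2e\cdot2^\ell)^v\le(30\cdot2^\ell)^v.$$
For $1\le\ell\le h$, it follows that $|\mathcal H_\ell|\le2^{\ell-h}/\epsilon$.

For $\ell\ge1$, give each $T\in\mathcal H_\ell$ a parent $T'\in\mathcal H_{\ell-1}$ with $Z(T\triangle T')\le2^{1-\ell}$. Set $B^+(T)=T\setminus T'$ and $B^-(T)=T'\setminus T$. By Lemma 4.7, $D(B^\pm(T))\le4\cdot2^{-\ell}+\epsilon\le5\cdot2^{-\ell}$. Hence, for either sign,
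$$\sum_{T\in\mathcal H_\ell}D(B^\pm(T))\le5\alpha/\epsilon.\tag{3}$$

**Step 2. Build the plan.** The list contains $S_0$ and $S_0^c$. For each level and each sign, it also contains the sets $B^\pm(T)$ together with the list that Lemma 4.11 provides for them.

Given $S\in\mathcal H$, choose $S_h\in\mathcal H_h$ with $Z(S\triangle S_h)\le\alpha$, and let $S_{h-1},\dots,S_0$ be its ancestors. Telescoping gives
$$D(S_h)=D(S_0)-h+\sum_{\ell=1}^h\Big[D(B^+(S_\ell))+D(B^-(S_\ell)^c)\Big],$$
$$D(S_h^c)=D(S_0^c)-h+\sum_{\ell=1}^h\Big[D(B^-(S_\ell))+D(B^+(S_\ell)^c)\Big].$$
Expanding each $B^\pm(S_\ell)^c$ by Lemma 4.11 defines $F_S$ and $F_{S^c}$. No index is repeated, because different levels and signs have separate entries in the list. Set
$$r_S=-h+Z(S)-Z(S_h),\qquad r_{S^c}=-h-Z(S)+Z(S_h).$$
By Lemma 4.7, $Z(S)-Z(S_h)$ is within $\epsilon/16$ of $D(S)-D(S_h)$. So the plan is valid, and by (3) its parameters are
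$$J=\tilde O(1/\epsilon),\qquad K\le2/\epsilon,\qquad\kappa=O(\log^2(1/\epsilon)),\qquad W=\tilde O(\alpha/\epsilon).$$

**Step 3. Execute the plan.** Run Algorithm 1, which has $M=\tilde O(1/\epsilon)$. The failure probability is at most $e^{-L}+5(J+K)e^{-L/2}$, and this is at most $\delta^2/(4(\tau+M))$ when $C'$ is large enough. Lemma 3.3 gives an ordinary policy whose number of disclosures is
$$\tau+M+3MW+6JL=\tilde O(v\alpha/\epsilon^2)=\tilde O(v\,\epsilon^{-2+1/v}).\qquad∎$$

Together with Theorem 4.2, this places the worst-case exponent for estimating a class of VC dimension $v$ between $2-\frac2{v+1}$ and $2-\frac1v$.

### 4.6 Agnostic Learning

Agnostic learning from random samples requires $\Omega(v/\epsilon^2)$ of them (Anthony and Bartlett, 1999). Strategic selection improves the exponent of $\epsilon$ for every class of finite VC dimension.

**Corollary 4.12.** *A class of VC dimension $v$ can be agnostically learned with $\tilde O(v\,\epsilon^{-2+1/v})$ disclosures. If it has dual shatter exponent $d>1$, then $\tilde O(\epsilon^{-2d/(d+1)})$ suffice. If the domain has $k$ points and (1) holds with $2k$ in place of $v$, then $O((k+\log(1/\delta))/\epsilon)$ suffice.*

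*Proof of Corollary 4.12.* Consider the error sets $E_f=\{(x,y):f(x)\ne y\}$ for $f\in\mathcal H$. They have the same VC dimension as $\mathcal H$, and they induce at most twice as many membership patterns. Estimate them to within $\epsilon/3$ using Theorem 4.10, 4.8, or 4.4. Then output a classifier whose estimated error is within $\epsilon/3$ of the infimum. ∎

By Theorem 4.2, the corollary is tight up to logarithmic factors when $v=1$. It is tight up to a constant factor for the class of all classifiers on a finite domain.

## Conclusion

A learner who sets the terms of disclosure can learn more from an adversary's selection than from a random sample of the same size. We determined the optimal rate for finite domains and, up to logarithmic factors, for halfspaces and the bounded-complexity semialgebraic classes that contain them.

Two gaps remain. For the worst class of VC dimension $v$, we know the improvement in the exponent only to within a factor of two. Also, our matching lower bound for halfspaces concerns estimating all errors. For finding a single near-optimal halfspace, we prove only $\Omega(1/\epsilon)$, and it would be interesting to know whether learning is strictly easier than estimation here. Finally, our policies use an idealized public seed, and we have not tried to shorten it.

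## A Missing Proofs of Section 4

*Proof of Lemma 4.3.* Draw a halfspace $S=\{x:\langle u,x\rangle\ge b\}$, where $u$ is uniform on the unit sphere and $b$ is uniform on $[-\sqrt d,\sqrt d]$. It separates grid points $x$ and $y$ with probability $c\|x-y\|$, where $c>0$ depends only on $d$. Since $\nu$ has total mass zero,
$$\mathbb E\,\nu(S)^2=-\frac c2\sum_{x,y}\nu(x)\nu(y)\|x-y\|.$$
Substituting $\|w\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-s\|w\|^2})s^{-3/2}\,ds$, we obtain
$$\mathbb E\,\nu(S)^2=\frac{c}{4\sqrt\pi}\int_0^\infty\Phi(s)\,s^{-3/2}\,ds,\qquad\text{where }\ \Phi(s)=\sum_{x,y}\nu(x)\nu(y)e^{-s\|x-y\|^2}.$$
The Gaussian kernel is positive semidefinite, so $\Phi\ge0$.

Choose $C_d$ so that $\sum_{w\in\mathbb Z^d\setminus\{0\}}e^{-C_d\|w\|^2}\le1/2$. For $s\ge C_dg^2$, the off-diagonal entries in each row of the kernel matrix sum to at most $1/2$, so $\Phi(s)\ge\frac12\sum_x\nu(x)^2$. Integrating over this range gives $\mathbb E\,\nu(S)^2\ge(c_d/g)\sum_x\nu(x)^2$.

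Almost surely, $S$ agrees on the grid with an upper halfspace or with the complement of one. Taking complements does not change $\nu(S)^2$, so some upper halfspace attains the bound. ∎

*Proof of Lemma 4.9.* We use the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). It states that if a set system on a finite ground set has $O(k^d)$ traces on any $k$ elements, then any subfamily whose members pairwise differ on more than a $\theta$ fraction of the ground set has size $O(\theta^{-d})$.

Apply it with ground set $\mathcal G$ and the sets $\{S\in\mathcal G:x\in S\}$, $x\in\mathcal X$. It shows that any set of points with pairwise $\rho_{\mathcal G}$-distances above $\theta$ has size $O(\theta^{-d})$.

Let $h=\lceil\log_2(1/\alpha)\rceil$. Choose $N_0\subseteq N_1\subseteq\dots\subseteq N_h$, where $N_\ell$ is a maximal set of points with pairwise distances above $2^{-\ell}$. Then $|N_0|=1$ and $|N_\ell|=O(2^{\ell d})$. Join each point of $N_\ell\setminus N_{\ell-1}$ to a point of $N_{\ell-1}$ within distance $2^{1-\ell}$. This gives a tree on $N_h$ of total length
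$$O\Big(\sum_{\ell\le h}2^{\ell(d-1)}\Big)=O(\alpha^{1-d}).$$
List $N_h$ as $x_1,\dots,x_r$ in depth-first order. By the triangle inequality, the sum of consecutive distances is at most twice the length of the tree. Finally, assign each $x\in\mathcal X$ to its nearest $x_i$, breaking ties by index. By the maximality of $N_h$, that distance is at most $2^{-h}\le\alpha$. ∎

*Proof of Lemma 4.11.* Place the sets $B_i$ at the leaves of a complete binary tree of depth $\lceil\log_2N\rceil$, padding with empty sets. The tree has fewer than $4N$ nodes. Let $U_u$ be the union of the sets at the leaves below node $u$. Assign to the root the set $\mathcal X\setminus U_{\text{root}}$, and to every other node $u$ the set $U_{\text{parent}(u)}\setminus U_u$.

The sets assigned along the path from the root to leaf $i$ partition $B_i^c$. The set assigned to a non-root node $u$ is contained in $U_{\text{sibling}(u)}$. So each non-root level has total mass at most $\sum_iD(B_i)$, and the root contributes at most $1$. ∎
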